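# Agnostic Active Regression with General Function Classes: Near-Optimal Label Complexity via the Noise-Fitting Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Active regression asks for a predictor that is nearly as accurate as the best member of a function class, using few labels and no assumption on the noise. Its label complexity is well understood for linear functions and several structured classes. For general classes, the known bounds can be far from optimal. We determine the label complexity of constant-factor $\ell_p$ regression for *every* class of bounded functions and every $p\ge1$, up to logarithmic factors and a constant rescaling of the additive error. It equals the *noise-fitting dimension* $d$: the largest number of points on which the class can fit most of some independent noise. For the squared loss, we obtain a $(1+\gamma)$-approximation from $\widetilde O(d/\gamma)$ labels, with $d$ taken at a scale proportional to $\gamma$. We also show that the eluder dimension does not govern this problem. It can be infinite for easy classes, and the label complexity can be nearly its square.

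## 1 Introduction

In many regression tasks, inputs are plentiful and each label requires an experiment or a simulation. An *active* learner inspects the inputs and chooses which labels to buy. In the *agnostic* setting, the labels are arbitrary. Given a function class $\mathcal F$, the learner must return a predictor with loss at most $(1+\gamma)\,\mathrm{OPT}+\varepsilon$, where $\mathrm{OPT}$ is the smallest loss in $\mathcal F$.

For a $k$-dimensional linear class and the squared loss, $\Theta(k/\gamma)$ labels are necessary and sufficient, however small $\varepsilon$ is (Chen and Price, 2019). A passive learner may need $\Omega(k/\varepsilon)$ labels. Similar savings are known for other losses, for kernels and for some nonlinear models, each through an argument specific to the model.

For an arbitrary class, the standard tool is sensitivity sampling. Its cost is the total sensitivity of the class multiplied by a log-covering number. This bound can be very loose, since the sample is chosen before any label is seen. Adaptive methods for general losses also pay a product, in which a disagreement coefficient takes the place of the total sensitivity. Neither bound has a matching lower bound for each class. As far as we know, the following question has remained open.

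> *How many labels does agnostic regression over a given function class require?*

We answer it with one complexity measure. Put independent random labels of equal variance, at least $\varepsilon$, on $n$ points. Suppose that $\mathcal F$ can typically explain most of this variance. A learner must then read a constant fraction of the labels to compete with $\mathcal F$, because no label says anything about another. We call the largest such $n$ the *noise-fitting dimension*.

Our main theorem shows that this is the only obstruction. We give an algorithm whose number of labels is nearly linear in the dimension, with no additional covering factor. It applies to every $\ell_p$ loss and can return a member of $\mathcal F$. As a consequence, any class that admits some constant approximation factor under the squared loss admits the factor $1+\gamma$ with an overhead of $\widetilde O(1/\gamma)$, after rescaling $\varepsilon$.

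### 1.1 Related Work

**Linear Regression.** Chen and Price (2019) proved the optimal bound for the squared loss. Musco et al. (2022) showed that $\widetilde O(k^{\max\{1,p/2\}}/\mathrm{poly}(\gamma))$ labels suffice for the $\ell_p$ loss. Avron et al. (2019) and Meyer and Musco (2020) treated kernel regression. These results allow unbounded labels and are sharper than ours on the classes they cover.

**Nonlinear Classes.** Specialized bounds exist for Fourier-sparse signals (Chen and Price, 2019; Cai et al., 2026) and single-index models (Gajjar et al., 2024). They fix the input distribution or use an additive error tailored to the model. Sensitivity sampling (Langberg and Schulman, 2010; Feldman and Langberg, 2011) applies to any class. Wang et al. (2020) bounded the total sensitivity by the eluder dimension of Russo and Van Roy (2013), and we use their lemma in Section 5. Beygelzimer et al. (2009) gave adaptive bounds for general losses in terms of a disagreement coefficient and the log-size of the class.

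**Active Classification.** Hanneke and Yang (2015) showed that the star number determines the noise-free label complexity of a binary class, up to logarithms and a factor of the VC dimension. Hanneke (2025) obtained the optimal leading term in the agnostic case by concentrating labels on a small region that carries the variance. Our estimator follows the same principle. Brakensiek and Guruswami (2025) removed the log-cardinality factor from the size of sparsifiers for binary set systems. Proposition 4 shows that, for real-valued classes, the corresponding factor cannot be removed from the label complexity.

**Techniques.** Encoding a large set by a short fingerprint is the container method (Kleitman and Winston, 1982; Balogh et al., 2015; Saxton and Thomason, 2015). Campos and Samotij (2024) derived containers from the behavior of random subsets. Our construction uses a rank argument in the style of Littlestone (1988). The outer loop repeatedly estimates losses relative to the current predictor, as in Ailon et al. (2014). Its averaging step exploits curvature as in Audibert (2007).

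## 2 Preliminaries

We fix a loss exponent $p\ge1$ and a constant $\theta\in(0,1/2]$. Constants in $O(\cdot)$ may depend on both. The notation $\widetilde O(\cdot)$ also hides polylogarithmic factors in the dimension and in $1/\gamma$, $1/\varepsilon$ and $1/\delta$. We assume the usual measurability conditions.

**Active Regression.** Let $\mathcal F$ be a nonempty class of functions from $\mathcal X$ to $[0,1]$, and let $P$ be an unknown distribution on $\mathcal X\times[0,1]$. Write
$$L_P(h)=\mathbb E|h(x)-y|^p,\qquad \mathrm{OPT}=\inf_{f\in\mathcal F}L_P(f).$$
The learner sees the inputs of as many independent examples as it wishes. It queries some of their labels adaptively and outputs a function $h$. Fixed-design regression is the special case where $P$ is uniform over the rows of a dataset.

**Definition 1.** The *label complexity* $\Lambda(K,\varepsilon)$ is the smallest $Q$ such that some learner makes at most $Q$ queries and satisfies $\mathbb E L_P(h)\le K\cdot\mathrm{OPT}+\varepsilon$ for every $P$.

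**Additional Notation.** Given a pool $(x_i,y_i)_{i\in[N]}$, we identify a function with its vector of values on the pool. We write $\|u\|^p=\frac1N\sum_i|u_i|^p$ and $L(h)=\|h-y\|^p$.

We use Bernstein's inequality in the following form. If $|X|\le M$ and $\mathbb EX^2\le V$, the mean of $n$ independent copies of $X$ misses $\mathbb EX$ by more than $t$ with probability at most $2\exp(-cnt^2/(V+Mt))$, for an absolute constant $c>0$.

**The Noise-Fitting Dimension.** For a random variable $Y$, let $V_p(Y)=\min_{c\in\mathbb R}\mathbb E|Y-c|^p$. For $p=2$ this is the variance.

**Definition 2.** The class $\mathcal F$ *fits noise of level $v$* on points $x_1,\dots,x_n$, not necessarily distinct, if there are independent $Y_1,\dots,Y_n\in[0,1]$ with $V_p(Y_i)=v$ for all $i$ and
$$\mathbb E\inf_{f\in\mathcal F}\sum_{i=1}^n|f(x_i)-Y_i|^p\le\theta nv .$$
The *noise-fitting dimension* $\mathrm{nf}_\theta(\mathcal F,\varepsilon)$ is the supremum of the $n$ for which this holds for some points and some $v\ge\varepsilon$. It is zero if there is no such $n$.

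Rademacher complexity also measures the ability to fit noise, but only for balanced signs. Here the noise may consist of rare, large spikes, which are expensive for an active learner to find.

For example, let $p=2$ and let $\mathcal F$ lie in a $k$-dimensional linear space. Projecting $Y$ onto this space leaves an expected squared residual of at least $(n-k)v$. Hence $\mathrm{nf}_\theta(\mathcal F,\varepsilon)\le2k$ for every $\varepsilon$.

## 3 Algorithm

**Overview.** Given $\gamma,\varepsilon,\delta\in(0,1]$, set
$$\varepsilon_0=\frac{\gamma^{p-1}\varepsilon}{44^p(5p)^{p-1}},\qquad d=1+\mathrm{nf}_\theta(\mathcal F,\varepsilon_0),\qquad \beta=4\varepsilon_0^{1/p},\qquad \lambda=\theta4^{-p}.\tag{1}$$
The algorithm maintains a predictor $g$. In each iteration it estimates $\Delta(f)=L(f)-L(g)$ for all $f$ in a cover of $\mathcal F$ and moves toward the best one. The *proper* mode applies to every $p$. The *averaged* mode applies to $p=2$.

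> **Algorithm 1: Main**
>
> 1. Draw a pool of $N$ examples, with $N$ as in Lemma 6.
> 2. Let $G\subseteq\mathcal F$ be a maximal set in which any two functions differ by more than $\beta$ at some pool point. Let $g$ be any member of $G$.
> 3. Repeat $H=\lceil3\log_2(1/\varepsilon_0)\rceil$ times:
>    - *Proper mode.* Let $\widehat\Delta=\mathrm{Compare}(g,2^{-p}\gamma/40)$. Replace $g$ by a minimizer of $\widehat\Delta$ over $G$.
>    - *Averaged mode.* Let $\widehat\Delta=\mathrm{Compare}(g,\sqrt\gamma/4)$. Let $f\in G$ minimize $\widehat\Delta(f)-\|f-g\|^2/4$. Replace $g$ by $(g+f)/2$.
> 4. Return $g$.

The subroutines query batches of independent uniform points. The total number of batches has a polylogarithmic bound that is known in advance. We let $\delta'$ be $\delta/2$ divided by this bound. Below, $C$ is a sufficiently large absolute constant, and a batch from an empty set is skipped.

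### 3.1 Loss Estimation via Containers

Let $\rho=y-g$ and $u=f-g$. Then
$$\Delta(f)=\|u\|^p+\frac1N\sum_i\psi(\rho_i,u_i),\qquad \psi(\rho,u)=|\rho-u|^p-|\rho|^p-|u|^p .\tag{2}$$
The first term needs no labels. We split the second according to the magnitudes of $u_i$ and $\rho_i$. Each piece is a sum over $A_f\cap B$, where $A_f$ is a known level set of $f-g$ and $B$ is an unknown level set of $|\rho|$.

For $r>0$, $\alpha>0$ and $s\in\{-1,1\}$, define
$$G_r=\{f\in G:\|f-g\|^p\le r\},\qquad A_f=\{i:\alpha\le s(f_i-g_i)<(1+\lambda)\alpha\},\qquad a=\frac{rN}{\alpha^p}.\tag{3}$$
Then $|A_f|\le a$ for every $f\in G_r$. Lemma 3 shows that these sets have the following property with $S=\widetilde O(d)$.

**Definition 3.** A family of subsets of $[N]$ is *$(S,a)$-localized* if for every $\mu\ge a$ there is a collection $\mathcal C_\mu$ of at most $\exp(Sa/\mu)$ sets, each of size at most $\mu$, such that every member of the family lies in one of them. The sets in $\mathcal C_\mu$ are called *containers*.

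**Locating the Residual.** The cost of choosing among containers by sampling is proportional to their size times the logarithm of their number. Definition 3 bounds this product by $Sa$ at every size. We can therefore start from one large container and halve the size repeatedly, keeping the containers that meet $B$ heavily.

Algorithm 2 performs one such step inside a region $U$. It receives a guess $b$ for $|B|$ and a tolerance $m\in(0,b]$.

> **Algorithm 2: Cover$(U,\mathcal C,b,m)$**
>
> 1. Let $\ell=\lceil\log_2(3b/m)\rceil$ and $V=\emptyset$.
> 2. For $k=2^\ell,2^{\ell-1},\dots,2$, do the following twice:
>    - Query $\lceil C\ell^2|U|\ln(2|\mathcal C|/\delta')/m\rceil$ uniform points of $U$.
>    - Find $k/2$ members of $\mathcal C$, with repetition allowed, whose union contains the most sampled points of $B\setminus V$. Add this union to $V$.
> 3. Return $V$.

**Estimating the Sums.** Algorithm 3 is given an $(S,a)$-localized family $\{A_f\}_{f\in G_r}$, with $a\ge1$ and $S\ge\max\{1,\ln|G|\}$. It estimates $\sum_i\varphi_f(i)$ for functions $\varphi_f:[N]\to[-1,1]$ that vanish outside $A_f\cap B$. A query at $i$ reveals whether $i\in B$, together with $\varphi_f(i)$ for all $f$.

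Let $J=\lceil\log_2(2S)\rceil$. Since $e^{1/2}<2$, the collection $\mathcal C_{2^Ja}$ has exactly one member.

> **Algorithm 3: Sums$(\eta)$**
>
> 1. For each $b\in\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$:
>    - Let $e_b=\eta\sqrt{ab}/5$ and $m_k=2^{-k}b$. Let $I\ge0$ be the least integer with $m_I\le e_b/2$.
>    - For each $k\in[I]$, let $U_J$ be the member of $\mathcal C_{2^Ja}$. For $j=J-1,\dots,0$, let $U_j=\mathrm{Cover}(U_{j+1},\mathcal C_{2^ja},b,m_k/J)$. Set $V_k=U_0$ and $W_k=V_k\setminus\bigcup_{k'<k}V_{k'}$.
>    - Query $\lceil CJI^2\ln(2|G|/\delta')/\eta^2\rceil$ uniform points from each $W_k$. Let $\widehat\varphi_{f,b}$ be the sum over $k$ of $|W_k|$ times the sample mean of $\varphi_f$ on $W_k$.
> 2. For each $f$, return $\widehat\varphi_f=\widehat\varphi_{f,b}$ for the least $b$ such that $|\widehat\varphi_{f,b}-\widehat\varphi_{f,b'}|\le2e_{b'}$ for all $b'>b$.

Step 2 is the method of Lepski (1990). It removes the need to know $|B|$.

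**Comparing Losses.** Let $C_p=p2^{p-1}+1$. The mean value theorem gives
$$|\psi(\rho,u)|\le C_p\min\{|\rho|,|u|\}\cdot\max\{|\rho|,|u|\}^{p-1}.\tag{4}$$

> **Algorithm 4: Compare$(g,\eta)$**
>
> 1. Let $\zeta=\eta\varepsilon_0/(4C_p)$ and $\Gamma=8C_p/\eta$. A *cell* is a triple $(s,\alpha,\tau)$ with $s=\pm1$, $\alpha=\zeta(1+\lambda)^j\le1$ and $\tau=\zeta2^k\le1$, for integers $j,k\ge0$. If $p>2$, discard the cells with $\max\{\alpha/\tau,\tau/\alpha\}>\Gamma$.
> 2. Let $Z$ be the number of cells, and let $\eta_1=\eta\big/\big(2^{p+2}C_pZ\,\Gamma^{\max\{p/2-1,0\}}\big)$.
> 3. For each $r=2^j\varepsilon_0\le2$ with $j\ge0$, and each cell, run $\mathrm{Sums}(\eta_1)$ on the sets in (3), with
> $$B=\{i:\tau\le|\rho_i|<2\tau\},\qquad w=2^pC_p\min\{\alpha,\tau\}\max\{\alpha,\tau\}^{p-1},$$
> and $\varphi_f(i)=\psi(\rho_i,f_i-g_i)/w$ on $A_f\cap B$. If $G_r$ is empty or $a<1$, skip the call and use zero.
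> 4. For each $f\in G$, use the least $r$ with $f\in G_r$, and return $\widehat\Delta(f)=\|f-g\|^p+\frac1N\sum_{\text{cells}}w\,\widehat\varphi_f$.

By (4), we have $|\varphi_f|\le1$, as required.

### 3.2 Computational Cost

The algorithm uses $\widetilde O(d/\varepsilon_0^2)$ unlabeled points and polylogarithmically many rounds of queries. It builds the cover and the containers by exhaustive search, which uses no labels. We make no claim about its running time.

## 4 Theoretical Guarantee

**Theorem 1.** *Let $\gamma,\varepsilon,\delta\in(0,1]$, and suppose that $d$ in (1) is finite. For every $P$, with probability at least $1-\delta$, the output $h$ of Algorithm 1 satisfies*
$$L_P(h)\le(1+\gamma)\,\mathrm{OPT}+\varepsilon .$$

1. *In proper mode, $h\in\mathcal F$ and the number of queries is $\widetilde O(d/\gamma^{\max\{2,p\}})$.*
2. *In averaged mode, for $p=2$, $h$ is a convex combination of $H+1$ members of $\mathcal F$ and the number of queries is $\widetilde O(d/\gamma)$.*

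**Theorem 2.** *Fix $K>1$ and $\theta\le1/(2K)$. There is $c>0$, depending only on $p$ and $K$, such that for every class $\mathcal F$ and every $\varepsilon\in(0,1]$,*
$$\tfrac14\,\mathrm{nf}_\theta(\mathcal F,4\varepsilon)\ \le\ \Lambda(K,\varepsilon)\ \le\ \widetilde O\big(1+\mathrm{nf}_\theta(\mathcal F,c\varepsilon)\big).$$
*The lower bound holds for improper learners that know the input distribution. The upper bound is attained by a proper learner that does not know it.*

**Remark 1.** For $p=2$ and any constant $K>1$, the two theorems give
$$\Lambda(1+\gamma,\varepsilon)\le\widetilde O\left(\frac{1+\Lambda(K,c'\gamma\varepsilon)}{\gamma}\right)$$
for an absolute constant $c'>0$. For linear classes, Theorem 1 recovers the $k/\gamma$ rate up to logarithmic factors.

**Remark 2.** For $p=2$, both exponents of $\gamma$ in Theorem 1 are optimal. Take one input, Bernoulli labels and $\varepsilon=\gamma$. Competing with all constants requires distinguishing the biases $\pm\Theta(\sqrt\gamma)$, which takes $\Omega(1/\gamma)$ labels. Choosing properly between the constants $0$ and $1$ requires distinguishing the biases $\pm\Theta(\gamma)$, which takes $\Omega(1/\gamma^2)$ labels. Both classes have dimension at most $2$.

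The proof of Theorem 1 has three parts.

**The Containers.** Suppose that one can repeatedly name almost any point of a region and still find a function close to $g$ with a spike at every point named so far. Then the class fits sparse independent noise. The dimension therefore limits how long this can continue. It follows that a few points of $A_f$ rule out a constant fraction of the region.

**The Estimator.** Using the containers, we find a region of size about $ab/m$ that misses at most $m$ points of each $A_f\cap B$. As $m$ decreases, the region grows and the part left to estimate shrinks in proportion. Every stratum $W_k$ thus has sampling variance about $ab$, which is the variance that leverage scores give for a linear class.

**The Outer Loop.** The estimation errors scale with the current loss. Each iteration reduces the excess loss by a constant factor until it reaches the target.

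### 4.1 Analysis of the Containers

We first bound the size of the cover. The counting argument is adapted from Alon et al. (1997).

**Lemma 1.** *Fix $n$ points. If any two members of $E\subseteq\mathcal F$ differ by more than $\beta$ at one of these points, then $\ln|E|=O(d\log^2(n/\beta))$.*

*Proof.* Round all function values down to multiples of $\omega=\theta\beta/4$. Any two members of $E$ then differ by at least $\beta/2$ at some point. A *cube* is a set of coordinates together with, for each coordinate, two grid values at distance at least $\beta/2$. A set of functions *realizes* the cube if every combination of these values occurs after rounding.

A realized cube has fewer than $d$ coordinates. To see this, let $Y_i$ take the two values of coordinate $i$, independently over $i$. As the probability of one value grows from $0$ to $1/2$, the quantity $V_p(Y_i)$ moves continuously from $0$ to at least $(\beta/4)^p=\varepsilon_0$. So we can arrange $V_p(Y_i)=\varepsilon_0$. Every outcome is fitted with error at most $\omega^p\le\theta\varepsilon_0$ per coordinate, so Definition 2 applies.

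Let $M=3n(1+1/\omega)^2$. By the previous paragraph, at most $M^d$ cubes are realized. We claim that any $E'\subseteq E$ with $|E'|\ge M^k$ realizes at least $2^k$ cubes. For $k=0$, it realizes the empty cube.

For $k\ge1$, form at least $|E'|/3$ disjoint pairs from $E'$. Assign to each pair a coordinate and two grid values that separate it. Some triple $(i,c,c')$ is assigned to at least $|E'|/M$ pairs. Hence the functions with rounded value $c$ at $i$, and those with rounded value $c'$, form two sets of size at least $M^{k-1}$.

Each of these sets realizes at least $2^{k-1}$ cubes, none of which uses $i$. A cube realized by both extends to a further cube that uses $i$. So $E'$ realizes at least $2^k$ cubes, which proves the claim. It follows that $|E|<M^{d\log_2M+1}$. ∎

For the next two lemmas, fix $g\in[0,1]^N$, $r\ge\varepsilon_0$, $\alpha$ and $s$, with $G_r$ nonempty. We use the notation of (3) and let $R_0=\bigcup_{f\in G_r}A_f$.

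**Lemma 2.** *Let $R\subseteq R_0$ satisfy $|R|\ge2a/\lambda$. There are at most $(N+1)^{da/(\lambda^2|R|)}$ subsets of $R$, each of size at most $(1-\lambda)|R|$, such that for every $f\in G_r$ one of them contains $A_f\cap R$.*

*Proof.* Call $T\subseteq R$ a *face* if $T\subseteq A_f$ for some $f\in G_r$. For each face, fix one such function $f_T$. Every face is *$0$-extendable*. For $k\ge1$, a face $T$ is *$k$-extendable* if $T\cup\{i\}$ is $(k-1)$-extendable for more than $(1-\lambda)|R|$ points $i\in R$. By induction on $k$, a $k$-extendable face is $(k-1)$-extendable, and its subsets are $k$-extendable.

Let $q=a/(\lambda|R|)\le1/2$ and $t=\lceil qd/\lambda\rceil$.

*Step 1: the empty face is not $t$-extendable.* Suppose that it is. Draw $z_1,\dots,z_d$ uniformly from $R$ and $\xi_1,\dots,\xi_d$ from $\mathrm{Bernoulli}(q)$, all independently. Set
$$Y_j=g_{z_j}+s\alpha\xi_j .$$
We have $Y_j\in[0,1]$, since $z_j\in R_0$. Given the $z_j$, the $Y_j$ are independent and share one value $v$ of $V_p$. It satisfies
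$$v\ge q\min_c\big(|\alpha-c|^p+|c|^p\big)=2^{1-p}q\alpha^p=\frac{2^{1-p}rN}{\lambda|R|}\ge r\ge\varepsilon_0 .$$

We fit this noise greedily. Start with $T=\emptyset$ and a counter $k=0$, and scan $j=1,\dots,d$. Declare $j$ *matched* if $\xi_j=1$, $k<t$, and $T\cup\{z_j\}$ is $(t-k-1)$-extendable. In that case, add $z_j$ to $T$ and increase $k$ by one. Throughout the scan, $T$ is $(t-k)$-extendable. Let $f=f_T$ for the final $T$.

A matched index has $z_j\in A_f$, so its error is at most $(\lambda\alpha)^p\le\lambda\alpha^p$. Each index is matched with probability at most $q$.

An unmatched index has error at most $2^{p-1}(\alpha^p\xi_j+|f_{z_j}-g_{z_j}|^p)$. We bound the two terms separately.

- By Markov's inequality, the counter reaches $t$ before step $j$ with probability at most $qd/t\le\lambda$. If it has not, then $z_j$ fails the extension test with conditional probability at most $\lambda$. These events are independent of $\xi_j$. Hence $\Pr[\xi_j=1\text{ and }j\text{ is unmatched}]\le2\lambda q$.
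- Let $f^{(j)}$ be the function produced by the scan when index $j$ is omitted. It is independent of $z_j$, and it equals $f$ whenever $j$ is unmatched. Since $f^{(j)}\in G_r$,
$$\mathbb E\big[|f_{z_j}-g_{z_j}|^p\,\mathbf 1\{j\text{ unmatched}\}\big]\le\mathbb E|f^{(j)}_{z_j}-g_{z_j}|^p\le\frac{rN}{|R|}=\lambda q\alpha^p .$$

Adding the contributions gives
$$\mathbb E\sum_{j=1}^d|f_{z_j}-Y_j|^p\le(1+3\cdot2^{p-1})\,\lambda dq\alpha^p\le4^p\lambda dv=\theta dv .$$
This bound holds for some fixed choice of $z_1,\dots,z_d$. So $\mathcal F$ fits noise of level $v\ge\varepsilon_0$ on $d$ points, which contradicts (1).

*Step 2: the containers.* Define the *rank* of a face as the largest $k$ for which it is $k$-extendable. By Step 1, every rank is at most $t-1<da/(\lambda^2|R|)$. For a face $T$, let
$$C(T)=\{i\in R:\ T\cup\{i\}\text{ is a face of the same rank as }T\}.$$
Then $|C(T)|\le(1-\lambda)|R|$, since otherwise $T$ would have a larger rank.

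Given $f\in G_r$, start from $T=\emptyset$. While some $i\in A_f\cap R$ lies outside $C(T)$, add it to $T$. The set $T$ remains a face, and its rank decreases at each step. The process therefore stops with $|T|\le t-1$ and $A_f\cap R\subseteq C(T)$. There are at most $(N+1)^{t-1}$ sets $T$ of this size. ∎

**Lemma 3.** *The family $\{A_f\}_{f\in G_r}$ is $(S,a)$-localized for*
$$S=\max\{\lambda^{-3}d\ln(N+1),\ 2\lambda^{-1}\ln|G|\}=\widetilde O(d).$$

*Proof.* The bound on $S$ follows from Lemma 1. If $a\le\mu<2a/\lambda$, use the sets $A_f$ themselves as containers. There are at most $|G|\le\exp(Sa/\mu)$ of them.

For $\mu\ge2a/\lambda$, build a tree with root $R_0$. Every node $R$ with $|R|>\mu$ receives the sets of Lemma 2 as its children. Each leaf has size at most $\mu$, and each $A_f$ lies in a leaf.

Along a path from the root, the sizes of the internal nodes exceed $\mu$ and shrink by a factor of at most $1-\lambda$ at each step. Their reciprocals therefore sum to at most $1/(\lambda\mu)$. So the product of the numbers of children along the path is at most
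$$(N+1)^{da/(\lambda^3\mu)}\le\exp(Sa/\mu).$$
A uniformly random descent thus reaches each leaf with probability at least $\exp(-Sa/\mu)$. This bounds the number of leaves. ∎

### 4.2 Analysis of the Estimator

Each batch below comes with an accuracy event that fails with conditional probability at most $\delta'$. All accuracy statements are made on the intersection of these events, which has probability at least $1-\delta/2$. The bounds on set sizes and query counts hold always.

Choosing containers one at a time would require a fresh sample for each. The next lemma shows that logarithmically many batches suffice.

**Lemma 4.** *$\mathrm{Cover}(U,\mathcal C,b,m)$ returns a union $V$ of at most $12b/m$ members of $\mathcal C$. It makes $O(\ell+\ell^3|U|\ln(2|\mathcal C|/\delta')/m)$ queries. If $|B|\le b$, then*
$$|(E\cap B\cap U)\setminus V|\le m\qquad\text{for every }E\in\mathcal C .$$

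*Proof.* The number of chosen sets is at most $2^{\ell+1}\le12b/m$. The query bound follows from the batch sizes.

Let $X=(B\cap U)\setminus V$ be the part that is currently uncovered. Let $\Phi_k(X)$ be the largest number of points of $X$ in a union of $k$ members of $\mathcal C$. Put $\kappa_j=(m/3)(1+1/\ell)^j$, so that $\kappa_j\le m$ for $j\le\ell$. We show that after $j$ iterations of the loop,
$$\Phi_k(X)\le k\kappa_j\qquad\text{for }k=2^{\ell-j}.\tag{5}$$
For $j=0$, this holds because $|X|\le b\le2^\ell m/3$.

Assume (5), and consider either batch of the next iteration. For a union $E$ of $k/2$ containers and a uniform $z\in U$, the variable $|U|\,\mathbf 1\{z\in X\cap E\}$ has mean $|X\cap E|$. It is bounded by $|U|$, and its second moment is at most $|U|km$. By Bernstein's inequality, its sample mean errs by more than $k\kappa_0/(4\ell)$ with probability at most $2(\delta'/(2|\mathcal C|))^k$. A union bound covers all of the at most $|\mathcal C|^{k/2}$ unions.

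Consequently, each of the two steps removes at least $\Phi_{k/2}(X')-k\kappa_0/(2\ell)$ points, where $X'$ is the uncovered part after both steps. Together they use $k$ containers, so by (5) they remove at most $k\kappa_j$ points. Hence
$$\Phi_{k/2}(X')\le\frac k2\Big(\kappa_j+\frac{\kappa_0}{\ell}\Big)\le\frac k2\,\kappa_{j+1}.$$
This proves (5) for $j+1$. The case $j=\ell$ gives the lemma. ∎

**Lemma 5.** *For $\eta\in(0,1]$, $\mathrm{Sums}(\eta)$ makes $(S/\eta^2)\cdot\mathrm{polylog}(SN/(\eta\delta'))$ queries. For every $f\in G_r$,*
$$\Big|\widehat\varphi_f-\sum_i\varphi_f(i)\Big|\le\eta\sqrt{a|B|}.$$

*Proof.* Fix a guess $b$ and an index $k\in[I]$. By the choice of $I$, we have $m_k>e_b/4$ and $I=O(\log(2N/\eta))$. Lemma 4 gives
$$|U_j|\le\frac{12Jb}{m_k}\,2^ja\qquad(0\le j\le J).\tag{6}$$
Also $\ln|\mathcal C_{2^ja}|\le S2^{-j}$ and $2^J\le4S$. Up to logarithmic factors, the call that produces $U_j$ therefore makes
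$$1+\frac{|U_{j+1}|\,(1+S2^{-j})}{m_k}=O\Big(1+\frac{JSab}{m_k^2}\Big)=O\Big(\frac{JS}{\eta^2}\Big)$$
queries. The batches from the sets $W_k$ obey the same bound up to logarithmic factors, since $\ln|G|\le S$. This proves the query bound.

Now suppose that $b\ge|B|$. A point of $A_f\cap B$ lies in $U_J$. If it is not in $U_0$, it lies in $U_{j+1}\setminus U_j$ for some $j$. Apply Lemma 4 to a container of $A_f$ at each of the $J$ levels. This gives
$$|(A_f\cap B)\setminus V_k|\le m_k .$$
The same inequality holds for $k=0$, with $V_0=\emptyset$.

In particular, the points outside $\bigcup_kW_k$ contribute at most $m_I\le e_b/2$ to the sum. Moreover, $\varphi_f$ is nonzero on at most $m_{k-1}=2m_k$ points of $W_k$. By (6), for a uniform $z\in W_k$, the variable $X=|W_k|\varphi_f(z)$ satisfies
$$\mathbb EX^2\le2m_k|W_k|\le24Jab=O(Je_b^2/\eta^2),\qquad|X|\le48Jab/e_b=O(Je_b/\eta^2).$$
Bernstein's inequality and a union bound over $f$ show that the sum over each $W_k$ is estimated to within $e_b/(2I)$. Thus $\widehat\varphi_{f,b}$ has error at most $e_b$ for every guess $b\ge|B|$.

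If $B$ is empty, all the estimates are exactly zero. Otherwise, let $b^*$ be the least guess with $b^*\ge|B|$, so that $b^*\le2|B|$. It passes the test in Step 2. The returned estimate is therefore within $2e_{b^*}$ of $\widehat\varphi_{f,b^*}$, and its error is at most $3e_{b^*}\le\eta\sqrt{a|B|}$. ∎

Lemmas 3 and 5 give the guarantee used by the outer loop.

**Proposition 1.** *Let $g\in[0,1]^N$ and $\eta\in(0,1]$. Then $\mathrm{Compare}(g,\eta)$ makes $\widetilde O(d/\eta^{\max\{2,p\}})$ queries, where logarithms of $1/\eta$ are also hidden. For every $f\in G$,*
$$|\widehat\Delta(f)-\Delta(f)|\le\eta\big(L(g)+\|f-g\|^p+\varepsilon_0\big).\tag{7}$$
*If $p\le2$, then moreover*
$$|\widehat\Delta(f)-\Delta(f)|\le\eta\sqrt{(L(g)+\varepsilon_0)(\|f-g\|^p+\varepsilon_0)} .\tag{8}$$

*Proof.* There are polylogarithmically many calls to Sums, and each makes $\widetilde O(d/\eta_1^2)=\widetilde O(d/\eta^{\max\{2,p\}})$ queries.

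Fix $f$ and let $u=f-g$. The radius used for $f$ satisfies $r\le2(\|u\|^p+\varepsilon_0)$. The sets $A_f\cap B$ of different cells are disjoint. The error in estimating (2) has three sources.

*Small coordinates.* If $\min\{|u_i|,|\rho_i|\}<\zeta$, then (4) gives $|\psi(\rho_i,u_i)|\le C_p\zeta$. These coordinates contribute at most $\eta\varepsilon_0/4$.

*Discarded cells.* These occur only for $p>2$. On them, $\min\{|u_i|,|\rho_i|\}\le(2/\Gamma)\max\{|u_i|,|\rho_i|\}$. By (4), they contribute at most $(\eta/4)(L(g)+\|u\|^p)$.

*Retained cells.* We have $|B|\le NL(g)/\tau^p$ and $a=rN/\alpha^p$. By Lemma 5, one cell contributes an error of at most
$$\frac{w\,\eta_1\sqrt{a|B|}}{N}\le2^pC_p\max\Big\{\frac\alpha\tau,\frac\tau\alpha\Big\}^{p/2-1}\eta_1\sqrt{rL(g)}\le\frac{\eta}{4Z}\sqrt{rL(g)} .$$

The first and third sources together are at most $(1+\sqrt2)/4$ times the right side of (8). This proves (8). Adding the second source and applying the AM–GM inequality proves (7). ∎

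### 4.3 Analysis of the Algorithm

Let $\mathcal H$ be the set of possible outputs. In proper mode, $\mathcal H=\mathcal F$. In averaged mode, $\mathcal H$ consists of the convex combinations of $H+1$ members of $\mathcal F$ with one fixed weight vector. Write $L^*=\min_{f\in G}L(f)$.

**Lemma 6.** *For some $N=\widetilde O(d/\varepsilon_0^2)$, with probability at least $1-\delta/2$,*
$$(L^*)^{1/p}\le\mathrm{OPT}^{1/p}+3\beta\qquad\text{and}\qquad L_P(h)^{1/p}\le L(h)^{1/p}+4\beta\quad\text{for all }h\in\mathcal H .$$

*Proof.* Fix $f\in\mathcal F$ with $L_P(f)^{1/p}\le\mathrm{OPT}^{1/p}+\beta$. By Hoeffding's inequality, $L(f)\le L_P(f)+\beta^p$ except with probability $e^{-2N\beta^{2p}}$. By maximality, some member of $G$ is within $\beta$ of $f$ at every pool point. This gives the first claim.

For the second claim, let $L'$ be the loss on an independent pool of size $N$. Take $N\ge\beta^{-2p}$. Then each fixed $h$ has $L'(h)\ge L_P(h)-\beta^p$ with probability at least $1/2$. So the failure probability is at most twice the probability that some $h$ has $L'(h)^{1/p}>L(h)^{1/p}+3\beta$.

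By Lemma 1, on the $2N$ points, $\mathcal H$ has a pointwise $\beta$-cover of log-size $D=O(Hd\log^2(2N/\beta))$. On the event above, some member $h'$ of the cover has $L'(h')-L(h')>\beta^p$. Swap the two pools coordinatewise at random and apply Hoeffding's inequality. The failure probability is at most $2\exp(D-N\beta^{2p}/2)$.

Since $\beta^p=4^p\varepsilon_0$, both failure probabilities are at most $\delta/4$ for a suitable $N=\widetilde O(d/\varepsilon_0^2)$. ∎

**Lemma 7.** *In both modes, the output satisfies $L(h)\le(1+\gamma/4)L^*+\beta^p$.*

*Proof.* Let $f^*\in G$ attain $L^*$. Consider an iteration that replaces $g$ by $g'$. Write $e=\max\{L(g)-L^*,0\}$, and define $e'$ from $g'$ in the same way.

*Proper mode.* We have $\|f-g\|^p\le2^{p-1}(L(f)+L(g))$. So by (7), the error at $f$ is at most $(\gamma/40)(L(f)+L(g)+\varepsilon_0)$. Since $\widehat\Delta(g')\le\widehat\Delta(f^*)$,
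$$e'\le\frac\gamma{40}\big(4L^*+e'+2e+2\varepsilon_0\big),\qquad\text{and hence}\qquad e'\le\frac e2+\frac\gamma8L^*+\frac{\varepsilon_0}2 .$$

*Averaged mode.* By (8) and the AM–GM inequality, the error at $f$ is at most $\|f-g\|^2/4+\chi$, where
$$\chi=\frac{\varepsilon_0}4+\frac\gamma{16}\big(L(g)+\varepsilon_0\big).$$
The selected function $f$ therefore satisfies
$$\Delta(f)-\tfrac12\|f-g\|^2\le\widehat\Delta(f)-\tfrac14\|f-g\|^2+\chi\le\widehat\Delta(f^*)-\tfrac14\|f^*-g\|^2+\chi\le\Delta(f^*)+2\chi .$$
By the parallelogram law,
$$L(g')=L(g)+\tfrac12\Delta(f)-\tfrac14\|f-g\|^2\le\tfrac12\big(L(g)+L^*\big)+\chi .$$
Hence $e'\le\frac34e+\frac\gamma{16}L^*+\frac{\varepsilon_0}2$.

Initially $e\le1$. In either mode, after $H$ iterations,
$$e\le(3/4)^H+\frac\gamma4L^*+2\varepsilon_0\le\frac\gamma4L^*+3\varepsilon_0\le\frac\gamma4L^*+\beta^p .\qquad∎$$

*Proof of Theorem 1.* The query bounds follow from Proposition 1. By Lemmas 6 and 7, with probability at least $1-\delta$,
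$$L_P(h)^{1/p}\le\big((1+\gamma/4)\,\mathrm{OPT}\big)^{1/p}+11\beta .$$
By convexity, $(x+z)^p\le(1+\kappa)^{p-1}x^p+(1+1/\kappa)^{p-1}z^p$ for all $x,z\ge0$ and $\kappa>0$. Taking $\kappa=\gamma/(4p)$ gives
$$L_P(h)\le e^{\gamma/2}\,\mathrm{OPT}+(5p/\gamma)^{p-1}44^p\varepsilon_0\le(1+\gamma)\,\mathrm{OPT}+\varepsilon .\qquad∎$$

*Proof of Theorem 2.* For the upper bound, apply Theorem 1 in proper mode with $\gamma=\min\{K-1,1\}$, additive error $\varepsilon/2$ and $\delta=\varepsilon/2$. The loss is at most $1$ on the failure event.

For the lower bound, suppose that $\mathcal F$ fits noise $Y$ of level $v\ge4\varepsilon$ on $x_1,\dots,x_n$. Draw $Y$, and let $P$ be uniform over the pairs $(x_i,Y_i)$. Then $\mathbb E\,\mathrm{OPT}\le\theta v$. We may reveal the index $i$ of every example to the learner.

The event that index $i$ is never queried does not depend on $Y_i$. On that event, the output does not depend on $Y_i$ either. Hence
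$$\mathbb E|h(x_i)-Y_i|^p\ge v\Pr[i\text{ is never queried}].$$
A learner that meets Definition 1 with $Q$ queries therefore satisfies
$$(1-Q/n)\,v\le\mathbb EL_P(h)\le K\theta v+\varepsilon\le3v/4 .$$
Thus $Q\ge n/4$. ∎

## 5 Comparison with the Eluder Dimension

In this section $p=2$. Let $d_E(\mathcal F)$ be the eluder dimension of Russo and Van Roy (2013), maximized over scales. That is, it is the largest length of a sequence $z_1,z_2,\dots$ for which there is $\varepsilon'>0$ such that every $j$ has functions $f,f'\in\mathcal F$ with
$$\sum_{i<j}(f(z_i)-f'(z_i))^2\le\varepsilon'^2<(f(z_j)-f'(z_j))^2 .$$

Nondecreasing functions on $[0,1]$ have infinite eluder dimension, because they include the step functions. A learner that chooses its queries before seeing labels needs $\Omega(1/\varepsilon)$ of them. Indeed, with uniform inputs and a uniformly placed step, $Q$ such queries leave expected loss at least $1/(6(Q+1))$. Our theorems give the adaptive rate.

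**Proposition 2.** *Let $\mathcal F$ be the class of nondecreasing functions from $[0,1]$ to $[0,1]$. For every constant $K>1$, $\Lambda(K,\varepsilon)=\widetilde\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$.*

*Proof.* On $\lfloor1/(2\sqrt\varepsilon)\rfloor$ increasing points, let $Y_i$ be uniform on $\{2(i-1)\sqrt\varepsilon,\,2i\sqrt\varepsilon\}$. This noise has level $\varepsilon$ and is fitted exactly. By Theorem 2, it remains to show that $\mathrm{nf}_\theta(\mathcal F,\varepsilon)=O(\varepsilon^{-1/2})$ for $\theta\le1/100$.

Suppose that $\mathcal F$ fits noise of level $v\ge\varepsilon$ on $n$ sorted points, and let $f$ be the best fit. Put $Z_i=Y_i-\mathbb EY_i$, $\bar f_i=\mathbb Ef_i$ and $e_i=Z_i-(f_i-\bar f_i)$. Then $\sum_i\mathbb Ee_i^2\le\theta nv$.

Split the indices into consecutive triples. For the middle index $j$ of a triple, the positive or the negative part of $Z_j$ has second moment at least $v/2$. Take $(i,i')=(j,j+1)$ in the first case and $(j-1,j)$ in the second. By independence and Jensen's inequality, $\mathbb E(Z_i-Z_{i'})_+^2\ge v/2$.

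Monotonicity gives $Z_i-Z_{i'}\le e_i-e_{i'}+\bar f_{i'}-\bar f_i$. Therefore
$$\sqrt{v/2}\le(\mathbb Ee_i^2)^{1/2}+(\mathbb Ee_{i'}^2)^{1/2}+\bar f_{i'}-\bar f_i .$$
Summing over the triples yields $\lfloor n/3\rfloor\sqrt{v/2}\le n\sqrt{\theta v}+1$. Hence $n=O(v^{-1/2})$. ∎

For finite classes, the noise-fitting dimension never exceeds the product that appears in sensitivity sampling, up to logarithmic factors.

**Proposition 3.** *If $\mathcal F$ is finite and $\theta\le1/4$, then $\mathrm{nf}_\theta(\mathcal F,\varepsilon)=\widetilde O\big((1+d_E(\mathcal F))\ln(2|\mathcal F|)\big)$.*

*Proof.* Suppose that $\mathcal F$ fits noise of level $v\ge\varepsilon$ on $n$ points, and let $|\cdot|$ be the Euclidean norm on these points. Let $s_i$ be the maximum of $u_i^2/|u|^2$ over $u\in\mathcal F-\mathcal F$ with $|u|^2\ge v$, or zero if there is no such $u$. Lemma 1 of Wang et al. (2020) gives
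$$\sum_is_i=O\big(d_E(\mathcal F)\log(2n/v)\log(2n)\big).$$
Put $S_0=1+\sum_is_i$ and $I=\{i:s_i\le2S_0/n\}$, so that $|I|\ge n/2$. For every $u\in\mathcal F-\mathcal F$, the vector $w(u)=u/\sqrt{|u|^2+nv}$ satisfies $w_i(u)^2\le2S_0/n$ on $I$. Let $Z=Y-\mathbb EY$. Symmetrization and the maximal inequality for Rademacher sums give
$$\mathbb E\max_u\Big(\sum_{i\in I}Z_iw_i(u)\Big)^2=O\big(S_0v\ln(2|\mathcal F|)\big).$$

Now let $u$ be the best fit to $Y$ minus the best fit to an independent copy of $Y$. Then $\mathbb E|u|^2\le3(2+2\theta)nv\le8nv$, and
$$\mathbb E\sum_{i\in I}Z_iu_i\ge|I|v-\sqrt{|I|v\cdot\theta nv}\ge nv/8 .$$
By the Cauchy–Schwarz inequality, $(nv/8)^2\le9nv\cdot O(S_0v\ln(2|\mathcal F|))$. Thus $n=O(S_0\ln(2|\mathcal F|))$, which proves the claim. ∎

Both factors in Proposition 3 can be needed at once.

**Proposition 4.** *Fix $K>1$. For every integer $t\ge2$, there is a class with $d_E(\mathcal F)=O(t\log t)$ and $\ln|\mathcal F|=O(t\log t)$ such that $\Lambda(K,\varepsilon)\ge t^2/4$ for some $\varepsilon=\Theta(1/t)$.*

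*Proof.* Let $\theta=1/(2K)$, $n=t^2$, $q=\theta/(4t)$ and $\kappa=\sqrt{\theta q}/4$. Let $\mathcal T$ be the family of subsets of $[n]$ of size at most $t$, so that $\ln|\mathcal T|=O(t\log t)$. For each $T\in\mathcal T$, choose a string $\omega_T\in\{0,1\}^n$ and set
$$f_T=\tfrac12\mathbf 1_T+\kappa\,\omega_T .$$

*The lower bound.* Let $Y_i=\xi_i/2$ with independent $\xi_i\sim\mathrm{Bernoulli}(q)$, so that $v\ge q/8$. Fit $Y$ by $f_T$, where $T$ consists of the first $t$ spikes, or all of them if there are fewer. By Markov's inequality, the expected number of omitted spikes is at most $qn\cdot qn/t=\theta qn/4$. Each costs at most $1/4$, and every other point costs at most $\kappa^2$.

The expected error is therefore at most $\theta qn/8\le\theta nv$. Hence $\mathrm{nf}_\theta(\mathcal F,q/8)\ge t^2$, and Theorem 2 applies with $\varepsilon=q/32$.

*The eluder dimension.* Choose the strings independently and uniformly. Let $m$ be the least integer above $\max\{4\kappa^{-2},32\ln|\mathcal T|\}$, and let $\ell$ be the least integer above $16\ln n$. For a set $W$ of $m$ points, join $T$ and $T'$ by an edge if $\omega_T$ and $\omega_{T'}$ differ on at most $m/4$ points of $W$.

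The differences along the edges of a forest are independent. By Hoeffding's inequality, a fixed forest with $\ell$ edges is present with probability at most $e^{-\ell m/8}$. Since $n^m|\mathcal T|^{2\ell}e^{-\ell m/8}<1$, we can fix the strings so that no $W$ has such a forest. Each of these graphs then has fewer than $2\ell$ non-isolated vertices, and so fewer than $2\ell^2$ edges.

Consider an eluder sequence longer than $m$. Its points are distinct, its witnessing pairs are distinct, and $\varepsilon'<1$. Let $W$ consist of its first $m$ points. Two functions differ by at least $\kappa$ wherever their strings differ. So the strings of every later witnessing pair differ on at most $\kappa^{-2}\le m/4$ points of $W$, and the pair is an edge. The sequence thus has length at most $m+2\ell^2=O(t\log t)$. ∎

## 6 Conclusion

The noise-fitting dimension determines the label complexity of constant-factor agnostic regression for every bounded class and every $\ell_p$ loss, up to logarithmic factors and a constant change of scale. For the squared loss, our dependence on $\gamma$ is optimal in the worst case over classes. We have not determined the best dependence on $\gamma$ for each individual class, nor optimized it for $p\ne2$. It also remains open whether the same bounds can be attained efficiently with a regression oracle.
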